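# Spurious Maxima and Hardness in Likelihood Inference from Quantized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian models, and more generally normal variance-mean mixtures (NVMMs), are commonly fitted to quantized observations by maximum likelihood, using algorithms such as expectation conditional maximization (ECM). Whether the global maximum can be found has remained unclear, even for one-bit Gaussian data. We give a negative answer for every scalar quantizer and for a class of mixtures that includes the Gaussian, $t$, skew-$t$ and generalized hyperbolic families. First, the correctly specified population likelihood can have local maxima that trap ECM and are both arbitrarily suboptimal and arbitrarily deep. In the $d$-dimensional Gaussian model there can be $2^{\Omega(d)}$ traps, with suboptimality up to $\Omega(d)$, at bounded condition number. Second, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm comes within $d^{1-\gamma}$ per observation of the maximum log-likelihood, for any $\gamma>0$. The exponent is optimal, since ignoring the data achieves $O(d)$. Third, it is equally hard to fit the model to total variation error $0.99$ when the data distribution lies within $d^{-c}$ of it. The proofs rest on a rigidity theorem for the sign patterns of random vectors.

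## 1. Introduction

Sensors, receivers, surveys and rating systems often record each coordinate of a signal with only a few bits. The observation is

$$y=\mathcal Q(x),\qquad [\mathcal Q(x)]_i=k_l\quad\text{if }x_i\in[\tau_{l-1},\tau_l),$$

where $x\in\mathbb R^d$, $q\ge2$ and $-\infty=\tau_0<\tau_1<\dots<\tau_q=\infty$. The aim is to infer the law of $x$. For Gaussian $x$ and $q=2$, this is the multivariate probit model, which also underlies one-bit covariance estimation.

Gao, Yang and Zhao (2026) developed a general likelihood framework for this problem. They model $x$ as an NVMM to obtain robustness, derive an ECM algorithm with closed-form updates, and state a global linear convergence guarantee. That guarantee concerns a stationary point, so three questions remain. With enough data from the model, is the limit a global maximizer? If not, can another algorithm find one? And can the model be fitted robustly in polynomial time?

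Without quantization, all three answers are positive for the Gaussian model. We prove that quantization makes all three negative (Theorems 7, 8 and 10). The quantizer and mixing law are fixed in advance, and no rank or sparsity constraint is imposed.

The cause is that signs reveal the direction of a vector and hide its length. Three groups of coordinates, each with its own hidden length, can then be explained by two different Gaussian laws. We show that every explanation with high likelihood has one of these two forms. This gives a binary switch inside the likelihood, and such switches can be linked to encode satisfiability.

## 2. Problem Formulation

An NVMM vector has the form

$$x=\mu+z\xi+\sqrt z\,\Sigma^{1/2}\zeta,\qquad \zeta\sim N(0,I_d),$$

where $z>0$ is independent of $\zeta$ and has a known law. The parameter $\theta=(\mu,\xi,\Sigma)$ ranges over $\mu,\xi\in\mathbb R^d$ and $\Sigma\succeq0$. The following is assumed throughout.

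**Assumption 1.** Either $z\equiv1$ and $\xi$ is omitted (the Gaussian model), or $\log z$ has a bounded density and $\mathsf E[z^\alpha+z^{-\alpha}]<\infty$ for some $\alpha>0$.

Gamma, inverse gamma and generalized inverse Gaussian laws satisfy this condition. Let $P_\theta$ be the law of $y$. The maximum likelihood (ML) problem is

$$\max_\theta\ L(\theta)=\sum_{t=1}^n\log P_\theta(y_t).$$

If the data come from $\theta^\star$ with $\Sigma^\star\succ0$, maximizing the population likelihood means minimizing

$$D(\theta)=\mathrm{KL}(P_{\theta^\star}\,\|\,P_\theta).$$

**Definition 2.** A *trap* at level $H$ is a nonempty set $\mathcal T$, both open and closed in $\{D<H\}$, on which $D$ attains a positive minimum $\Delta$. Its *gap* is $\Delta$ and its *depth* is $H-\Delta$.

A trap thus contains a suboptimal local maximum, and every continuous path out of it reaches level $H$.

## 3. Related Work

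### 3.1. Quantized Mean Estimation

In one dimension, the grouped Gaussian log-likelihood is concave after reparametrization (Burridge, 1981; Pratt, 1981). Lesaffre and Kaufmann (1992) study existence and uniqueness of the multivariate probit estimator, in particular for the location parameters when the association parameters are known.

For identity covariance, Fotakis et al. (2021) prove that mean estimation from coarse data is NP-hard for suitably designed nonconvex cells. Kalavasis et al. (2026) give a polynomial-time algorithm for identifiable convex partitions. Our cells are fixed boxes, and the difficulty comes from the unknown scatter matrix.

### 3.2. Quantized Covariance Estimation

The arcsine law gives efficient correlation estimators for centered one-bit data (Van Vleck & Middleton, 1966; Dirksen et al., 2022). Full-likelihood methods include Monte Carlo EM (Chib & Greenberg, 1998) and the algorithm of Gao et al. (2026), whose convergence statements we do not use. We know of no earlier spurious population maximum, or hardness result for ML, in these models.

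### 3.3. Local Maxima and Robust Estimation

Jin et al. (2016) exhibited bad local maxima of the population likelihood of finite Gaussian mixtures. Here a single Gaussian suffices. An unquantized Gaussian can be learned in polynomial time under a small constant amount of total variation contamination (Diakonikolas et al., 2016). Theorem 10 excludes such a guarantee after quantization, for estimators that return a member of the model.

### 3.4. Projective Geometry

The algebra of our switch is the two-fold ambiguity of reconstruction from one-dimensional cameras (Quan, 1999; Hartley & Schaffalitzky, 2009). Proposition 4 is a stable, probabilistic form of the fundamental theorem of projective geometry; see Artstein-Avidan and Slomka (2017) for exact forms. Its proof borrows the idea of bounding margins spectrally (Forster, 2002), self-correction (Blum et al., 1993), and the stability of additive maps (Hyers, 1941).

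## 4. The Construction

### 4.1. Views and Frames

Let $\eta>0$ be small and let $\log(1/\eta)\le K\le\eta^{-c_0}$. We write $A\lesssim B$ if $A\le K^CB$ for an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$. Only finitely many such $C$ occur. The absolute constant $c_0$ is chosen so that $K^C\le\eta^{-1/100}$ for all of them. Statements hold for sufficiently small $\eta$, given an error probability $\delta$, and $o(1)$ refers to $\eta\to0$. We set $\operatorname{sign}0=+1$.

Let $\mathcal N\subset S^4$ consist of the normalized integer points on the boundary of the cube of half-width $\lceil4\eta^{-3}\rceil$ in $\mathbb R^5$. This set is $\eta^3$-dense, has $O(\eta^{-12})$ points, and contains the basis vectors $e_1,\dots,e_5$. The *view* of $h\in\mathbb R^5$ is

$$\operatorname{enc}(h)=(\operatorname{sign}\langle a,h\rangle)_{a\in\mathcal N}.$$

Unit vectors $u,u'$ with the same view satisfy $|u-u'|\le2\eta^3$, since otherwise a net point near $(u-u')/|u-u'|$ separates them. For each pattern $s$, fix a unit vector $\hat u(s)$ with view $s$, chosen arbitrarily if none exists.

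**Definition 3.** A random vector $G$ is *$(K,\delta)$-regular* if, conditionally on some event of probability at least $1-\delta$, every orthogonal projection of $G$ of rank at most six has density at most $Ke^{-|x|/K}$.

Let $v_a$ be unit vectors and $s=(\operatorname{sign}\langle v_a,G\rangle)_{a\in\mathcal N}$. A matrix $T$ with five columns is a *$\beta$-frame* for $s$ if its five singular values lie in $[K^{-C_1},K^{C_1}]$ and, with probability greater than $1-\beta$,

$$|T^\top G-\lambda\hat u(s)|\le K^{C_1}\eta\quad\text{for some }\lambda\in[K^{-C_1},K^{C_1}].$$

**Proposition 4.** *There are absolute constants $C_1,\delta_1>0$ such that the following holds for $0<\delta\le\delta_1$. Suppose that $G$ is $(K,\delta)$-regular and that $s$ is within total variation distance $\delta$ of the view of a uniform point of $S^4$. Then $s$ has a $C_1\delta$-frame.*

The dimension of $G$ is unrestricted. From now on, fix $\delta_0=\min\{\delta_1,10^{-3},10^{-3}/C_1\}$.

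### 4.2. Switches

Let $g,a,b\in\mathbb R$ and $f_1,f_2,f_3\in\mathbb R^3$ be independent standard normal variables. For $\sigma=\pm1$, define

$$h_1^\sigma=(g+\sigma\varepsilon b,\ a,\ f_1),\quad h_2^\sigma=(g-\sigma\varepsilon a,\ b,\ f_2),\quad h_3^\sigma=\Big(g,\ -\tfrac{a+b}{\sqrt2},\ f_3\Big).\tag{1}$$

For both signs, this triple is a zero of the trilinear form

$$\Phi(u,u',u'')=u_2u'_1u''_1+u_1u'_2u''_1+\sqrt2\,u''_2\,(u_1u'_1+\varepsilon^2u_2u'_2).$$

The two triples have almost the same directions. To see this, put

$$h_1^0=(g,a,f_1),\quad h_2^0=(g,b,f_2),\quad h_3^0=\Big(g,\ -\frac{a+b}{\sqrt2(1+\varepsilon^2ab/g^2)},\ f_3\Big),\tag{2}$$

$$\lambda_1=\frac{1+\sigma\varepsilon b/g}{1+\varepsilon^2ab/g^2},\qquad\lambda_2=\frac{1-\sigma\varepsilon a/g}{1+\varepsilon^2ab/g^2},\qquad\lambda_3=1.\tag{3}$$

Substituting $(\lambda_1a,\lambda_2b,\lambda_jf_j)$ for $(a,b,f_j)$ turns $h_j^\sigma$ into $\lambda_jh_j^0$.

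Nevertheless, any explanation of the three views must choose a sign. Given frames $T_1,T_2,T_3$, write

$$S_j=T_je_1,\quad(A_1,A_2,A_3)=(T_1e_2,\,T_2e_2,\,\sqrt2\,T_3e_2),\quad E_j=S_j+\varepsilon A_j,\quad F_j=S_j-\varepsilon A_j.$$

**Proposition 5.** *Let $\eta^{1/10}\le\varepsilon\le1$. Suppose that three patterns $s_1,s_2,s_3$, generated by the same $(K,0.01)$-regular vector, have $0.01$-frames, and that $|\Phi(\hat u(s_1),\hat u(s_2),\hat u(s_3))|\le K\eta$ with probability at least $0.9$. Then there are a sign $\sigma$ and scalars $\kappa_j$, with $|\kappa_j|\asymp1$ and $\kappa_3=1$, such that*

$$|\kappa_jE_j-\kappa_{j-\sigma}F_{j-\sigma}|\lesssim\eta^{1/6}\qquad(j\bmod3).\tag{4}$$

*In particular,*

$$|\kappa_1S_1-S_3-\sigma\varepsilon\kappa_2A_2|+|\kappa_2S_2-S_3+\sigma\varepsilon\kappa_1A_1|\lesssim\eta^{1/6}.\tag{5}$$

*The sign $\sigma$, called the type, is unique and does not depend on the frames.*

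## 5. Convergence Analysis

The ECM algorithm of Gao et al. (2026) maximizes the EM surrogate over $\mu$, $\xi$ and $\Sigma$ in turn. Its population version replaces the empirical frequencies by $P_{\theta^\star}$.

**Lemma 6.** *Population ECM started in a trap, with $\Sigma\succ0$, never leaves it.*

*Proof.* The surrogate is concave in each of $\mu$, $\xi$ and $\Sigma^{-1}$. It therefore stays at or above its initial value along the three segments joining the successive updates. The increase of the log-likelihood is at least that of the surrogate, so this path lies in $\{D<H\}$. ∎

**Theorem 7.** *Fix any quantizer and mixing law. There is $c>0$ such that, for infinitely many $d$, some $\theta^\star$ with $\Sigma^\star\succ0$ has a trap whose gap and depth are both at least $c\log d$.*

In the Gaussian model, traps multiply under independent repetition. This needs proof, because the fitted parameter is free to correlate the copies.

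**Theorem 8.** *Fix any quantizer in the Gaussian model. There are $d_0$ and $\Delta>0$ such that, for every $J\ge1$, some $\theta^\star$ in dimension $Jd_0$ has $2^J-1$ disjoint traps. For each $1\le j\le J$, exactly $\binom Jj$ of these have gap $j\Delta$. The condition number of $\Sigma^\star$ does not depend on $J$.*

**Remark 9.** The traps also occur in samples. Since $P_{\theta^\star}$ has full support on a finite set, almost surely $-L(\theta)/n$ is within a factor tending to one of $D(\theta)+\mathrm{Ent}(P_{\theta^\star})$, uniformly in $\theta$. Hence each trap persists for all large $n$, with asymptotically the same gap and depth.

## 6. Complexity Analysis

The next result applies to all algorithms, including ECM with any efficient initialization or restart rule. We assume that the thresholds and the returned parameters are rational.

**Theorem 10.** *Fix any quantizer and mixing law, and let $\gamma>0$. There is an absolute constant $c>0$ such that, unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm performs either task below with success probability $2/3$.*

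*(a) Given $y_1,\dots,y_n$, return $\hat\theta$ with*
$$L(\hat\theta)\ge\sup_\theta L(\theta)-n\,d^{1-\gamma}.$$

*(b) Given samples from a law $P$ with $\inf_\theta\mathrm{TV}(P,P_\theta)\le d^{-c}$, return $\hat\theta$ with $\mathrm{TV}(P,P_{\hat\theta})\le0.99$.*

**Remark 11.** The parameter $(0,0,I)$ gives every outcome probability $e^{-O(d)}$, so the exponent in (a) is optimal.

For centered one-bit data, inverse-polynomial contamination is also necessary in (b). Suppose the contamination is $\beta$. The arcsine law and a semidefinite program produce a correlation matrix $\hat R$ within $O(\beta)$ of the true $R$ entrywise. By Powers and Størmer (1970), $\|\hat R^{1/2}-R^{1/2}\|_F^2$ is at most the trace norm of $\hat R-R$, which is $O(d^{3/2}\beta)$. Coupling the two Gaussians then gives total variation error $O(d^{5/4}\sqrt\beta)$.

## 7. Conclusion and Discussion

Quantization can create deep spurious maxima in a correctly specified likelihood, and it makes both ML and robust fitting intractable in the worst case. Global optimality guarantees therefore need assumptions beyond those of the model.

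Our examples have strongly correlated coordinates and large constants, and they place almost all their mass on the two extreme quantization levels. They do not decide what happens for weak correlations or for a fine quantizer that does not saturate. Nor do they show that ECM fails from a particular standard initialization on exactly specified data.

## Impact Statement

This work is theoretical. It indicates that convergence of a quantized-likelihood solver should not, by itself, be taken as evidence of a good fit.

## A. Auxiliary Lemmas

Let $\varrho$ be an independent uniform variable on $[1,2]$, and let $\Gamma$ be the law of

$$G=\varrho\,(z^{-1/2},z^{1/2},\zeta).$$

Let $v_i(\theta)$ be the normalization of $(\mu_i-\tau_1,\ \xi_i,\ \text{row }i\text{ of }\Sigma^{1/2})$, or the first basis vector if this vanishes. In the Gaussian model, omit the second coordinate. Then $\operatorname{sign}(x_i-\tau_1)=\operatorname{sign}\langle v_i(\theta),G\rangle$. This sign vector is a function of $y$, and we denote its law by $\Pi_\theta$.

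**Lemma 12.** *(i) The signs of any log-concave vector $X$ can be written as $\operatorname{sign}\langle v_i,G\rangle$, with unit vectors $v_i$ and a $(C,0)$-regular $G$, where $C$ is absolute.*

*(ii) Let $\delta\le1/2$ and $B\ge1$. If $d\nu/d\Gamma\le B$ with $\nu$-probability at least $1-\delta/2$, then $G\sim\nu$ is $((B/\delta)^C,\delta)$-regular, where $C$ depends only on the mixing law. If $\mathrm{KL}(\nu\|\Gamma)\le H$, one may take $B=e^{2(H+1)/\delta}$.*

*Proof.* (i) Write $X$ as an affine image of an isotropic log-concave vector $\zeta'$, and take $G=\varrho(1,\zeta')$. Projections of $\zeta'$ are isotropic and log-concave (Prékopa, 1973). In dimension at most six, such densities are bounded by $Ce^{-c|x|}$ (Kim & Samworth, 2016, Theorem 2). A bound of this form survives adjoining $\varrho$, scaling by it, and taking marginals.

(ii) The map $(\varrho,\log z)\mapsto\varrho(z^{-1/2},z^{1/2})$ is injective with Jacobian $\varrho$, so its image has a bounded density. On the event $Z^{-1}\le z\le Z$, the image lies in $[0,2\sqrt Z]^2$. Any subspace of dimension at most six lies in the span of these two coordinates and at most six directions of $\zeta$. The projection of $\Gamma$ restricted to this event thus has density at most $CZe^{-|x|/(2\sqrt Z)}$. The complement has $\Gamma$-probability at most $CZ^{-\alpha}$, so we take $Z=(2CB/\delta)^{1/\alpha}$. The Gaussian case follows as in (i).

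The last assertion follows from Markov's inequality and $\mathsf E_\nu\log_+(d\nu/d\Gamma)\le H+1$. ∎

A $(K,0)$-regular vector satisfies, for every unit vector $v$,

$$\mathsf P(|\langle v,G\rangle|\le t)\le2Kt,\qquad\mathsf P(|\langle v,G\rangle|\ge t)\le2K^2e^{-t/K}.\tag{6}$$

We identify vectors with linear forms. For a polynomial $F$, let $\|F\|$ be its supremum norm on the unit ball. By compactness, $\|FF'\|\ge c\|F\|\|F'\|$ when the degrees and the number of variables are bounded.

**Lemma 13.** *Let $G$ be $(K,1/4)$-regular, and let $F$ be a polynomial of degree at most three in at most six linear forms. If $\mathsf P(|F(G)|\le t)\ge1/2$, then $\|F\|\lesssim t$.*

*Proof.* Project onto the span of the forms, of dimension $r\le6$. By regularity, the set $\{|F|\le t\}$ meets a ball $B$ of radius $\asymp1$ in a set $E$ of volume $\gtrsim1$. The Remez inequality (Brudnyi & Ganzburg, 1973) gives $\sup_B|F|\le(4r|B|/|E|)^3\,t$. ∎

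**Lemma 14.** *Let $r\le3$ and $t\lesssim\eta$. Suppose that linear forms of norm $\asymp1$ satisfy $\|p_1\cdots p_r-q_1\cdots q_r\|\le t$. Then there are a permutation $\pi$ and scalars $c_i$, with $|c_i|\asymp1$ and $\prod c_i=1$, such that $|p_i-c_iq_{\pi(i)}|\lesssim t^{1/r!}$.*

*Proof.* Restrict to $p_1^\perp$. The product of the norms of the restricted $q_j$ is $\lesssim t$, so $|p_1-c_1q_j|\lesssim t^{1/r}$ for some $j$ and some $|c_1|\asymp1$. Replace $p_1$ by $c_1q_j$, cancel $q_j$, absorb $c_1$ into $p_2$, and repeat. ∎

**Lemma 15.** *Let $N$ be standard Gaussian measure on $\mathbb R^p$, and let $\mathcal B=\{\|\omega\|_\infty\le R,\ |\omega_1|\ge1/R\}$. Let $\Psi$ be a $C^1$ map on $\mathcal B$ that preserves $\omega_1$, with all entries of $\Psi-\mathrm{id}$ and $\nabla\Psi-I$ bounded by $\beta$. If $p^2R\beta+p/R$ is small, then for every Borel set $E\subset\mathcal B$,*

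$$N(E\mid\mathcal B)\le\big(1+O(p^2R\beta+p/R)\big)\,N(\Psi(E)).$$

*Proof.* On each of the two convex pieces of $\mathcal B$, the map $\Psi-\mathrm{id}$ is a contraction. Since $\Psi$ preserves $\omega_1$, it is injective. Its Jacobian is at least $1-p^2\beta$, it changes the Gaussian density by a factor $1+O(pR\beta)$, and $N(\mathcal B)=1-O(p/R)$. ∎

We identify the signs $-1,+1$ with the extreme levels $k_1,k_q$.

**Lemma 16.** *Let $X$ be a centered Gaussian vector with nonzero variances and sign law $\Pi$. Put $\theta^t=(\tau_1\mathbf 1,\,0,\,t\operatorname{Cov}X+I)$. As $t\to\infty$, we have $\mathrm{TV}(P_{\theta^t},\Pi)=O(t^{-c})$ and $\min_yP_{\theta^t}(y)\ge c't^{-d/2}$ for some $c,c'>0$.*

*Proof.* Write $x-\tau_1\mathbf 1=\sqrt z(\sqrt tX+\zeta)$. For large $t$, we have $\mathcal Q(x)=\operatorname{sign}X$ unless $z\le t^{-1/4}$, some $|X_i|\le t^{-1/8}$, or some $|\zeta_i|\ge t^{1/8}$. This gives the first claim. For the second, the density of $x$ is at least a constant times $t^{-d/2}$ on any fixed bounded set. ∎

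## B. The Proof of Proposition 4

In this appendix, $A\approx B$ means $|A-B|\lesssim\eta$. *Typically* means with probability $1-O(\delta)$, with an absolute implied constant.

Using auxiliary randomization, condition on an event of probability at least $1-2\delta$ so that $G$ is $(2K,0)$-regular and the law of $s$ is at most $(1-2\delta)^{-1}$ times that of a uniform view. Given $s$, draw $U$ uniformly from $\{u\in S^4:\operatorname{enc}(u)=s\}$, independently of $G$. Then $|U-\hat u(s)|\le2\eta^3$. The density $f$ of $U$ relative to the uniform law satisfies $f\le2$ and $\int|f-1|=O(\delta)$.

For $a\ne0$, let $v(a)$ be the vector assigned to the net point nearest to $a/|a|$. Then

$$\operatorname{sign}\langle v(a),G\rangle=\operatorname{sign}\langle a,U\rangle\quad\text{whenever }|\langle a,U\rangle|>\eta^3|a|.\tag{7}$$

Below, $a,b,a_0,a_1,\dots$ are independent $N(0,I_5)$ vectors, independent of $(G,U)$.

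### B.1. Small Margins

We first show that $\langle v(a),G\rangle$ is small when $\langle a,U\rangle$ is small.

Put $m(U)=\mathsf E[G\mid U]=\mathsf E[G\mid s]$. On a pattern of probability $p$, integrating (6) in the direction of $m$ gives $|m|\lesssim1+\log(1/p)$. There are only $O(|\mathcal N|^4)$ possible views, so $\mathsf E|m(U)|^2\lesssim1$.

Let $\psi(t)=te^{-t^2/2}$. For unit vectors $u,u'$ with inner product $r$, a Gaussian integral gives

$$\mathsf E_a\big[\psi(\langle a,u\rangle/\eta)\,\psi(\langle a,u'\rangle/\eta)\big]=\frac{\eta^4r}{((1+\eta^2)^2-r^2)^{3/2}}.$$

For uniform $u'\in S^4$, the variable $r$ has density $\frac34(1-r^2)$, so $(1-r^2)^{-3/2}$ is integrable. This is why we work in $\mathbb R^5$. Let $U'$ be an independent copy of $U$. Expanding the square and using $f\le2$,

$$\mathsf E_a\big|\mathsf E[\psi(\langle a,U\rangle/\eta)\,G\mid a]\big|^2\le\eta^4\,\mathsf E\frac{|m(U)|^2}{(1-\langle U,U'\rangle^2)^{3/2}}\lesssim\eta^4.$$

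Hence $\mathsf E[\psi(\langle a,U\rangle/\eta)\langle v(a),G\rangle]\lesssim\eta^2$. By (7), the integrand is negative only where $|\psi|\le\eta^2|a|$. Its absolute value therefore also has mean $\lesssim\eta^2$.

Define the *tilted law* by weighting the joint law with $\exp(-\langle a,U\rangle^2/2\eta^2)$. Given $(G,U)$, the weight has mean $\eta/\sqrt{1+\eta^2}$, so the law of $(G,U)$ is unchanged. Under the tilt, $a$ is conditionally standard normal on $U^\perp$, and $t=\langle a,U\rangle/\eta$ is an independent $N(0,(1+\eta^2)^{-1})$ variable. We have shown that $|t\langle v(a),G\rangle|$ has tilted mean $\lesssim\eta$. Separating the event $|t|\le1/A$ gives

$$\mathsf P_{\rm tilt}\big(|\langle v(a),G\rangle|>A^2K^C\eta\big)\le3/A\qquad(A\ge1).\tag{8}$$

### B.2. Independence and Collinearity

We prove two claims.

**(I)** Typically, the least singular value of $(v(a_1),v(a_2),v(a_3))$ is $\gtrsim1$.

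**(II)** For fixed $r_1,r_2>0$, typically $v(r_1a_1+r_2a_2)\approx\alpha v(a_1)+\beta v(a_2)$ with positive $\alpha,\beta\asymp1$.

Let $\mathcal S\subset S^4$ be defined by conditions on the $\langle a_i,u\rangle$ and the Gram matrix of the $a_i$. Given that matrix, $\mathcal S$ is a uniformly rotated copy of a fixed set. Thus $\int_{\mathcal S}|f-1|$ has conditional mean $O(\delta)\operatorname{Unif}(\mathcal S)$, and typically

$$\mathsf P(U\in\mathcal S\mid a_1,a_2,a_3)\ge\tfrac12\operatorname{Unif}(\mathcal S).\tag{9}$$

Next, suppose that unit vectors $w_1,w_2,w_3$ produce the sign pattern $\pi$ with probability $\gtrsim1$. For a unit vector $c\in\mathbb R^3$,

$$\Big|\sum c_iw_i\Big|\le t\ \text{ and }\ \min_i\pi_ic_i\ge-t\quad\Longrightarrow\quad t\gtrsim1.\tag{10}$$

Indeed, on that pattern, $\sum(|c_i|-2t)|\langle w_i,G\rangle|\le\langle\sum c_iw_i,G\rangle$. By (6), the pattern contains a point where all $|\langle w_i,G\rangle|\asymp1$ and the right side is $\lesssim t$.

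By (7) and (9), typically all eight patterns of $v(a_1),v(a_2),v(a_3)$ have probability $\gtrsim1$. Applying (10) with $\pi=\operatorname{sign}c$ proves (I).

For (II), let $a'=(r_1a_1+r_2a_2)/\sqrt{r_1^2+r_2^2}$ and

$$\mathcal S=\{u:|\langle a_1,u\rangle|\le\eta,\ |\langle a_2,u\rangle|\le\eta\}.$$

By (9), typically $U\in\mathcal S$ has conditional probability $\gtrsim\eta^2$. Tilt both $a_1$ and $a_2$ as in B.1. Each of $a_1,a_2,a'$ then has the tilted law. The joint weight has mean at most $\eta^2$ and is at least $e^{-1}$ on $\{U\in\mathcal S\}$. Apply (8), with $A$ a sufficiently large power of $K$, and then Markov's inequality. Typically, the event

$$|\langle v(a_1),G\rangle|,\ |\langle v(a_2),G\rangle|,\ |\langle v(a'),G\rangle|\lesssim\eta$$

has conditional probability $\gtrsim\eta^2$. By regularity, its probability is $\lesssim\eta^3/V$, where $V$ is the volume spanned by the three vectors. Hence $V\lesssim\eta$. By (I), some unit vector $c$ satisfies

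$$c_1v(a_1)+c_2v(a_2)+c_3v(a')\approx0.$$

By (7) and (9), typically the six patterns other than $\pm(+,+,-)$ have probability $\gtrsim1$. So (10) forces $\operatorname{sign}c=\pm(+,+,-)$. Flipping the $i$th sign gives one of the six patterns, so (10) also forces $|c_i|\gtrsim1$. This proves (II).

### B.3. Linearity

Put $v_0=v(a_0)$. Write the projection of $v(a_0+x)$ onto the span of $v_0$ and $v(x)$ as $\alpha v_0+\beta v(x)$, and define $\ell(x)=(\beta/\alpha)v(x)$. Set $\ell(x)=0$ if this is undefined. By (I) and (II), for a fixed $r>0$ and $x=ra$, typically $\ell(x)$ is a positive multiple of $v(x)$ of length $\asymp1$.

Take $x=a$ and $x'=rb$ with $r\in\{1,\delta^2\}$. Applying (II) to the three ways of grouping $a_0+x+x'$ gives, typically,

$$\begin{aligned}v(a_0+x+x')&\approx\alpha_1(v_0+\ell(x))+\beta_1v(x')\\&\approx\alpha_2(v_0+\ell(x'))+\beta_2v(x)\\&\approx\alpha_3(v_0+\ell(x+x')),\end{aligned}$$

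with $\alpha_i\asymp1$. Also by (II), $\ell(x+x')$ is within $\lesssim\eta$ of the span of $v(x)$ and $v(x')$. Comparing coefficients by (I), we obtain $\alpha_1\approx\alpha_2\approx\alpha_3$ and then

$$\ell(a+rb)\approx\ell(a)+\ell(rb).\tag{11}$$

Fix $a_0$ so that these conclusions hold for typical $a,b$, for both values of $r$. The map $\ell$ now takes finitely many values.

Shifting a standard normal vector by a fixed $x$ with $|x|\le\delta$ changes its law by at most $\delta$. Hence, typically,

$$\ell(a+x)+\ell(b)\approx\ell(a+b+x)\approx\ell(a)+\ell(b+x).$$

Fixing a suitable $b$ for each $x$ gives a bounded function $\ell^*$ with $\ell(a+x)-\ell(a)\approx\ell^*(x)$ for typical $a$. If $\delta_1$ is small, three such relations hold simultaneously for some $a$. It follows that

$$\ell^*(x+x')\approx\ell^*(x)+\ell^*(x')$$

for *all* $x,x'$ with $x,x',x+x'$ in the ball of radius $\delta$.

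Let $h=\delta/5$. Let $T$ be the linear map agreeing with $\ell^*$ at each $he_i$, and put $\varphi=\ell^*-T$. For $0\le t\le h$, we have $2\varphi(te_i)\approx\varphi(t'e_i)$, where $t'\in[0,h]$ is $2t$ or $2t-h$. Taking suprema, which are finite, gives $\varphi(te_i)\approx0$. Approximate additivity extends this to $\varphi\approx0$ on $[-h,h]^5$.

Typically $\delta^2b$ lies in this cube, so (11) gives $\ell(\delta^2b)\approx\delta^2Tb$. Therefore, typically,

$$|Tb|\asymp1\quad\text{and}\quad v(b)\approx Tb/|Tb|.\tag{12}$$

In particular, $\|T\|\lesssim1$.

### B.4. The Frame

The second relation in (12) depends only on the direction of its argument. Under the tilted law, $a/|a|$ has density at most $2$, so the relation still holds typically. For each fixed $a$ satisfying it, (6) gives $\langle v(a)-Ta/|Ta|,G\rangle\approx0$ except with probability $\eta^2$. The tilt multiplies probabilities by at most $2/\eta$. Together with (8), this shows that $\langle a,T^\top G\rangle\approx0$ typically under the tilted law.

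For typical $(G,U)$, this event has conditional probability at least $1/2$. Since $a$ is conditionally standard normal on $U^\perp$, we get $T^\top G\approx\lambda U$, where $\lambda=\langle U,T^\top G\rangle$.

Under the original law, (6), (7) and (12) show that typically $\operatorname{sign}\langle a,U\rangle\cdot\langle Ta,G\rangle\gtrsim1$ and $|T^\top G|\lesssim1$. Thus typically $\lambda$ is positive and $\lambda\asymp1$.

Finally, for any unit vector $c\in\mathbb R^5$, typically $|\langle Tc,G\rangle|\approx\lambda|\langle c,U\rangle|\gtrsim1$. By (6), $|Tc|\gtrsim1$. Undoing the initial conditioning costs at most $2\delta$. ∎

## C. The Proof of Proposition 5

Since $\Phi$ is trilinear, the polynomial

$$E_1E_2E_3-F_1F_2F_3=2\varepsilon\,\Phi(T_1^\top G,T_2^\top G,T_3^\top G)$$

is $\lesssim\eta$ in absolute value with probability at least $1/2$. All $E_j,F_j$ have norm $\asymp1$. By Lemmas 13 and 14, $|E_j-c_jF_{\pi(j)}|\lesssim\eta^{1/6}$ for a permutation $\pi$ and scalars with $c_1c_2c_3=1$.

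For every real $c$, the singular value bound on $T_j$ gives

$$|E_j-cF_j|=|(1-c)S_j+\varepsilon(1+c)A_j|\gtrsim\varepsilon.\tag{13}$$

As $\varepsilon\ge\eta^{1/10}$, the permutation has no fixed point. Hence $\pi(j)=j-\sigma$ for a sign $\sigma$. Because $c_1c_2c_3=1$, we can write $c_j=\kappa_{j-\sigma}/\kappa_j$ with $\kappa_3=1$, which proves (4). Substituting $2S_j=E_j+F_j$ and $2\varepsilon A_j=E_j-F_j$ gives (5).

Suppose $(S,A)$ and $(S',A')$ come from two frames for the same pattern. Then $SA'-S'A$ is $\lesssim\eta$ at $G$ with probability at least $0.98$. Since $S$ and $A$ are far from parallel, Lemmas 13 and 14 show that $(S,A)$ is within $\lesssim\eta^{1/2}$ of $c(S',A')$, with $|c|\asymp1$. So (4) transfers between choices of frames.

If (4) held for both signs, then $E_1,F_3,E_2,F_1$ would all be parallel up to error $\lesssim\eta^{1/6}$. This contradicts (13). ∎

## D. The Proof of Theorem 7

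### D.1. Attainment of Minima

Since $P_{\theta^\star}$ has full support, all cell probabilities are bounded below on each set $\{D\le H\}$. No coordinate of $x$ is then constant, so all coordinates are atomless. Thus $D$ is continuous wherever it is finite.

Consider the norm of $(\mu_i-\tau_1,\xi_i,\sqrt{\Sigma_{ii}})$. If $q\ge3$, it is bounded on $\{D\le H\}$, since otherwise the probability of $[\tau_1,\tau_2)$ would tend to zero along a subsequence. If $q=2$, we normalize it to one by rescaling $x_i-\tau_1$, which leaves $P_\theta$ unchanged.

In either case, a limit point cannot have a constant coordinate, because some level would lose all its mass. The cell probabilities therefore pass to the limit. So $\{D\le H\}$ is compact, modulo rescaling when $q=2$. Consequently, $D$ attains its minimum on every nonempty open and closed subset of $\{D<H\}$.

### D.2. Two Parameters with Close Likelihoods

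Let $H_j^\sigma=h_j^\sigma+\eta n_j$, with $h_j^\sigma$ as in (1) and independent $n_j\sim N(0,I_5)$. Let $X^\sigma=(\langle a,H_j^\sigma\rangle)_{j\le3,\,a\in\mathcal N}$, and let $\Pi_\sigma$ be its sign law. The dimension is $d=3|\mathcal N|=O(\eta^{-12})$.

Extend the substitution (3) by $n_j\mapsto\lambda_jn_j$. It turns $H_j^\sigma$ into $\lambda_j(h_j^0+\eta n_j)$. It does not depend on $\eta$, and on each fixed box $\mathcal B$ with $\omega_1=g$ it tends to the identity in $C^1$ as $\varepsilon\to0$. By Lemma 15,

$$\mathrm{TV}(\Pi_+,\Pi_-)\le w(\varepsilon),\qquad w(\varepsilon)\to0,$$

uniformly in $\eta$.

The covariance $\Sigma_\sigma$ of $H^\sigma\in\mathbb R^{15}$ has eigenvalues in $[\eta^2,C]$. The direction of $H^\sigma$ has density $(\det\Sigma_\sigma)^{-1/2}(u^\top\Sigma_\sigma^{-1}u)^{-15/2}$, so $\Pi_+/\Pi_-\le(C/\eta)^{30}$. Using $r\log r\le(r-1)(1+\log r)$ for $r\ge1$, we get

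$$\mathrm{KL}(\Pi_+\|\Pi_-)\le w(\varepsilon)\big(1+30\log(C/\eta)\big).\tag{14}$$

Let $\theta^\star$ and $\theta^-$ be the parameters that Lemma 16 assigns to $X^+$ and $X^-$. As $t\to\infty$, we have $D(\theta^-)\to\mathrm{KL}(\Pi_+\|\Pi_-)$, because cells outside the support of $\Pi_+$ contribute $O(t^{-c}\log t)$.

We choose $\varepsilon$ small, then $\eta$ small, then $t$ large.

### D.3. The Depth

Take $K=\eta^{-c_0}$. For $D(\theta)<\infty$, define

$$\frac{d\nu_\theta}{d\Gamma}=\frac{\Pi_{\theta^\star}(s)}{\Pi_\theta(s)},\qquad s=(\operatorname{sign}\langle v_i(\theta),G\rangle)_i.$$

Under $\nu_\theta$, the signs have their true law $\Pi_{\theta^\star}$. Moreover, $\mathrm{KL}(\nu_\theta\|\Gamma)=\mathrm{KL}(\Pi_{\theta^\star}\|\Pi_\theta)\le D(\theta)$. By Lemma 12, there is $c_1>0$, depending only on the mixing law, such that

$$D(\theta)\le c_1\delta\log(1/\eta)\quad\Longrightarrow\quad G\sim\nu_\theta\text{ is }(K,\delta)\text{-regular}.\tag{15}$$

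Each $H_j^+$ has covariance $I+O(\varepsilon^2)$, so each view is within $O(\varepsilon^2)$ of a uniform view. The condition on $\Phi$ in Proposition 5 holds with probability $1-o(1)$. Set $H=c_1\delta_0\log(1/\eta)$. Propositions 4 and 5 now assign a type to every $\theta$ with $D(\theta)<H$.

The joint law of $(G,s)$ under $\nu_\theta$ is continuous in $\theta$ in total variation. A $0.01$-frame for $\theta$ is therefore also a $0.01$-frame for nearby parameters. So the type is locally constant, and

$$\mathcal T=\{\theta:D(\theta)<H,\ \theta\text{ has type }-1\}$$

is open and closed in $\{D<H\}$.

For small $\varepsilon$, (14) gives $D(\theta^-)\le H/2$. To find the type of $\theta^-$, let $T_je_l$ be $t^{-1/2}$ times the unnormalized vector $v_i(\theta^-)$ of the coordinate $i=(j,e_l)$. Under $\Gamma$, the vector $T_j^\top G$ equals $\varrho H_j^-$ up to noise of order $t^{-1/2}$. The $T_j$ are thus $o(1)$-frames under $\Gamma$.

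They remain $0.01$-frames under $\nu_{\theta^-}$, since $\mathrm{TV}(\nu_{\theta^-},\Gamma)\le w(\varepsilon)+o(1)$. By (1), they satisfy $|E_j-F_{j+1}|=O(\eta)$. Hence $\theta^-\in\mathcal T$, and the depth is at least $H/2$.

### D.4. The Gap

Put $\delta=\varepsilon^{3/2}$, and suppose that some $\theta\in\mathcal T$ has $D(\theta)\le c_1\delta\log(1/\eta)$. By (15) and Proposition 4, its views have $C_1\delta$-frames. Since the type is $-1$, the vector $E_1$ is within $\lesssim\eta^{1/6}$ of a multiple of $F_2$. By (6), the product $\langle E_1,G\rangle\langle F_2,G\rangle$ has one fixed sign with probability $1-O(\delta)$.

On the other hand, the frames show that this sign agrees, with probability $1-O(\delta)$, with that of

$$(\hat u(s_1)_1+\varepsilon\hat u(s_1)_2)\,(\hat u(s_2)_1-\varepsilon\hat u(s_2)_2).$$

The views have their true law. Up to $o(1)$, the last sign is therefore distributed as that of $g^2-\varepsilon^2(a+b)^2$, which takes each sign with probability at least $\varepsilon/2$. This is a contradiction for small $\varepsilon$.

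The gap is thus at least $c_1\varepsilon^{3/2}\log(1/\eta)$. Letting $\eta\to0$ with $\varepsilon$ fixed proves the theorem. ∎

## E. The Proof of Theorem 8

Fix one Gaussian example from Theorem 7, with dimension $d_0$, objective $D_0$ and gap $\Delta$. Let $\mathcal M_+$ be the set of global minimizers of $D_0$, and $\mathcal M_-$ its set of minimizers in the trap. Both are compact, modulo rescaling if $q=2$. Their scatter matrices are positive definite, since a singular Gaussian misses an orthant around $\tau_1\mathbf 1$.

Let the truth consist of $J$ independent copies. For $\sigma\in\{\pm\}^J$, let $\mathcal M_\sigma$ be the set of block-diagonal parameters with blocks $\theta_j\in\mathcal M_{\sigma_j}$. There, $D$ equals $\Delta$ times the number of minus signs.

Near $\mathcal M_\sigma$, write the precision matrix as a block-diagonal part plus off-diagonal blocks $W_{jl}$. Let $\mathsf E_0$ refer to the block-diagonal parameter, with blocks $\theta_j$, and let $\mathsf E_\star$ average over the true law of $y$. Put

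$$\chi=-\sum_{j<l}(x_j-\mu_j)^\top W_{jl}(x_l-\mu_l),\qquad m_j=\mathsf E_0[x_j-\mu_j\mid y_j].$$

Introducing $W$ multiplies the probability of $y$ by $\mathsf E_0[e^\chi\mid y]/\mathsf E_0e^\chi$. Taylor expansion gives

$$D=\sum_jD_0(\theta_j)+\sum_{j<l}(\mathsf E_\star m_j)^\top W_{jl}\,\mathsf E_\star m_l+\tfrac12\big(\operatorname{Var}_0\chi-\mathsf E_\star\operatorname{Var}_0(\chi\mid y)\big)+O(|W|^3).$$

On $\mathcal M_\sigma$, stationarity says that $x_j$ has mean $\mu_j$ and covariance $\Sigma_j$ under $\mathsf E_\star\mathsf E_0[\,\cdot\mid y]$. The blocks are independent under this law, so $\mathsf E_\star\mathsf E_0[\chi^2\mid y]=\mathsf E_0\chi^2$. The quadratic term therefore equals

$$\tfrac12\sum_{j<l}\operatorname{tr}(W_{jl}B_lW_{jl}^\top B_j),\qquad B_j=\mathsf E_\star[m_jm_j^\top].$$

Each $B_j$ is positive definite. Indeed, if $\langle c,m_j\rangle=0$ for all $y_j$, then $\langle c,x_j\rangle$ is uncorrelated with every indicator $\mathbf 1\{x_{ji}\ge\tau_1\}$. These covariances are positive multiples of $(\Sigma_jc)_i$, so $c=0$. By continuity, the quadratic term is at least $c|W|^2$ near $\mathcal M_\sigma$.

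Let $r_j\ge0$ be the excess of $D_0(\theta_j)$ over its value on $\mathcal M_{\sigma_j}$. Near a local minimum, the squared gradient of a smooth function is bounded by a constant times its excess. Since $\mathsf E_\star m_j=-\Sigma_j\nabla_\mu D_0$, we get $|\mathsf E_\star m_j|^2\le Cr_j$. Thus, near $\mathcal M_\sigma$,

$$D-D|_{\mathcal M_\sigma}\ge(1-C|W|)\sum_jr_j+\tfrac c2|W|^2.$$

The right side is positive off $\mathcal M_\sigma$. Choose small disjoint compact neighborhoods of the sets $\mathcal M_\sigma$, after normalizing if $q=2$. For each, choose a level strictly between $D|_{\mathcal M_\sigma}$ and the minimum of $D$ on the boundary. The part of the neighborhood below that level is a trap whenever $\sigma$ has a minus sign. ∎

## F. The Proof of Theorem 10

We reduce from positive one-in-three satisfiability, which is NP-complete (Schaefer, 1978). An instance consists of triples $C$, called clauses, and asks for signs $\sigma_i$ with $\sum_{i\in C}\sigma_i=-1$ for every clause. We may assume that the instance is large and that every variable occurs in a clause.

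### F.1. Encoding an Instance

We use three views per variable and one per clause, $M$ views in all. Set

$$\rho=M^{-C_2},\qquad\varepsilon=\rho^4,\qquad\eta=\rho^{60},\qquad R=\rho^{-c_2},\qquad K=\log(1/\eta),$$

with absolute constants $c_2,C_2$ chosen below.

Let $\omega$ collect independent standard normal variables $g,a,b,r,a_i',b_i',n_C$, together with fresh ones for all remaining coordinates. Put $a_i=a+\rho^2a_i'$ and $b_i=b+\rho^2b_i'$. For variable $i$, define $h^\sigma_{ij}$ by (1) and $h^0_{ij}$ by (2), using $g,a_i,b_i,\sigma_i$, and taking the first entry of $f_3$ to be the shared variable $r$. For a clause, define

$$\begin{aligned}h_C^\sigma&=\Big(g,\ \tfrac13\Big(\sum_{i\in C}a_i+\rho^5n_C\Big),\ r,\ f_C\Big),\\h_C^0&=\Big(g,\ \tfrac13\Big(\sum_{i\in C}a_i-\frac{\varepsilon ab}{g}+\rho^5n_C\Big),\ r,\ f_C\Big),\end{aligned}$$

where $f_C\in\mathbb R^2$.

Let $\Pi_0$ be the joint law of the views of all the vectors $h^0$, conditioned on $\omega$ lying in the box $\mathcal B$ of Lemma 15, with $\omega_1=g$. Its dimension $d_0=M|\mathcal N|$ is polynomial in $M$. It can be sampled in polynomial time, up to negligible error, without knowing a solution. Let $\Pi_\sigma$ be the joint law of the views of the $h^\sigma$. This is the sign law of a centered Gaussian.

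**Lemma 17.** *If $\sigma$ is a solution, then $\Pi_0\le(1+\rho^{c_3})\Pi_\sigma$ pointwise, for an absolute constant $c_3>0$.*

*Proof.* Apply substitution (3) to each variable. It changes $a_i'$ by $\rho^{-2}(\lambda_{i1}-1)a_i$, and $b_i'$ similarly. Also substitute

$$n_C\mapsto n_C-\rho^{-5}\Big(\sum_{i\in C}(\lambda_{i1}-1)a_i+\frac{\varepsilon ab}g\Big).$$

The resulting map $\Psi$ turns each $h^\sigma$ into a positive multiple of the corresponding $h^0$. On $\mathcal B$, both in value and in first derivatives,

$$(\lambda_{i1}-1)a_i=\sigma_i\varepsilon ab/g+O(\rho^6R^C).$$

Since $\sum_{i\in C}\sigma_i=-1$, the leading terms in the change of $n_C$ cancel. So Lemma 15 applies with $\beta=O(\rho R^C)$ and $p=O(M)$. Choose $c_2$ small and then $C_2$ large. ∎

The converse holds for all log-concave laws. This generality is what lets us amplify the gap in F.2.

**Lemma 18.** *Suppose that the sign law of a log-concave vector in $\mathbb R^{d_0}$ is within total variation distance $\delta_0$ of $\Pi_0$ on every set of ten views. Then the instance has a solution.*

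*Proof.* Represent the signs by a regular $G$, as in Lemma 12(i). Applying Lemma 17 to one clause alone shows that each view under $\Pi_0$ is within $o(1)$ of a uniform view. Proposition 4 therefore gives a frame for every view. The triples (2) are zeros of $\Phi$, so Proposition 5 gives a type $\sigma_i$ for every variable. We show that these types form a solution.

Fix a clause $C$, and let $S,A_C$ be the first two columns of its frame. Under $\Pi_0$, the clause view and the third view of each $i\in C$ share the ratio $r/g$. The uniqueness argument of Appendix C, applied to their first and third columns, shows that their first columns are proportional up to error $\lesssim\eta^{1/2}$.

Rescale the frames accordingly and use (5). Up to error $\lesssim\rho^{10}$, the first two frames of variable $i$ then begin with the columns

$$(S+\sigma_i\varepsilon B_i,\ A_i)\qquad\text{and}\qquad(S-\sigma_i\varepsilon A_i,\ B_i).\tag{16}$$

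By the singular value bounds, $A_i$ and $B_i$ are at distance $\gtrsim1$ from the line through $S$.

Let $u_i,w_i,t_C/3$ be the ratios of the second to the first coordinate of $\hat u$ in the views $(i,1)$, $(i,2)$ and $C$. Fix $j\in C$. Evaluate all linear forms at $G$, and let $\tilde O$ hide powers of $K$. Only ten views are involved, so the following statements hold simultaneously with probability at least $1/2$.

All denominators are $\asymp1$ in absolute value, and all ratios are $\lesssim1$. By the definition of $\Pi_0$,

$$u_i-u_j,\ w_i-w_j=\tilde O(\rho^2),\qquad t_C=\sum_{i\in C}u_i-\varepsilon u_jw_j+\tilde O(\rho^5).$$

By (16) and the definition of a frame,

$$\frac{A_i}S=u_i+\sigma_i\varepsilon u_iw_i+\tilde O(\varepsilon^2),\qquad\frac{B_i}S=w_i+\tilde O(\varepsilon),\qquad\frac{A_C}S=t_C+\tilde O(\eta).$$

Combining these, the quadratic polynomial

$$\varepsilon^{-1}\Big(A_C-\sum_{i\in C}A_i\Big)S+\Big(1+\sum_{i\in C}\sigma_i\Big)A_jB_j$$

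is $\tilde O(\rho)$ with probability at least $1/2$. By Lemma 13, its norm is $\lesssim\rho$. Restricting it to $S^\perp$ gives $|1+\sum_{i\in C}\sigma_i|\lesssim\rho$. The left side is an integer, so it is zero. ∎

### F.2. Amplification

Let $\Pi=\Pi_0^{\otimes J}$ and $d=Jd_0$, where $J$ lies between two fixed positive powers of $M$.

By Lemma 12(ii) with $B=1$ and (6), moving a unit vector by $\beta$ changes its sign under $\Gamma$ with probability at most $C\beta^c$. Rounding the vectors $v_i(\theta)$ to $O(d)$ bits therefore gives, in polynomial time, a matrix $V$ such that the sign law $\Pi_V$ of $VG$ satisfies

$$\mathrm{TV}(\Pi_V,\Pi_\theta)\le4^{-d}.\tag{17}$$

There are $e^{O(d^3)}$ such matrices. Put $c_4=\delta_0^2/16$.

**Lemma 19.** *There is a randomized polynomial-time test, taking the instance and $V$ as input, with the following properties. If the instance has no solution, it rejects with probability $1-o(1)$. It accepts with probability $1-o(1)$ if*

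$$\Pi\{s:\Pi(s)\le e^{c_4J}\,\Pi_V(s)\}\ge1/200.\tag{18}$$

*Proof.* We first remove the mixing variable. The signs do not depend on $\varrho$, so we may take it uniform on $[1-1/d,1]$. On the event $z\in[4^k,4^{k+1})$, the first two coordinates of $G$ have density at most $Cd$ and lie in the rectangle $[0,2^{-k}]\times[0,2^{k+1}]$, which has area $2$. Given them, $\varrho\zeta$ has density at most four times the standard normal density.

Let $\Lambda_k$ be the sign law of $VG'$, where $G'$ is uniform on this rectangle in its first two coordinates and, independently, standard normal conditioned on $[-d,d]^d$ in the others. The vector $G'$ is log-concave. By Assumption 1,

$$\Pi_V\le Cd\sum_{|k|\le Cd}\Lambda_k+\Lambda',$$

where $\Lambda'$ has total mass at most $4^{-d}$. In the Gaussian model, one term with $G'=(1,\zeta)$ and $\zeta$ truncated suffices. Hence (18) implies that, for some $k$, the set

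$$\mathcal A=\{\Pi\le e^{2c_4J}\Lambda_k\}$$

has $\Pi$-probability at least $c/d$.

Write $s=(s_1,\dots,s_J)$. Let $\mathcal F$ be the set of $s$ with $\Lambda_k(s)>0$ for which all $J$ conditional laws $\Lambda_k(\cdot\mid s_{<j})$ of the next block are farther than $\delta_0/2$ from $\Pi_0$. Two laws at total variation distance $\beta$ have Hellinger affinity at most $\sqrt{1-\beta^2}$. Summing successively over $s_J,\dots,s_1$ gives

$$\sum_{s\in\mathcal F}\sqrt{\Pi(s)\Lambda_k(s)}\le e^{-\delta_0^2J/8}.$$

It follows that $\Pi(\mathcal A\cap\mathcal F)\le e^{-c_4J}=o(1/d)$. So, with probability at least $c/(2d)$, a sample from $\Pi$ has a prefix whose conditional law is within $\delta_0/2$ of $\Pi_0$.

The test draws $d^2$ samples from $\Pi$. For every sample, prefix and $k$, it estimates the distances between the ten-view marginals of the conditional law and those of $\Pi_0$, to accuracy $\delta_0/8$. It accepts if, for some choice, all estimates are at most $3\delta_0/4$.

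A prefix restricts $G'$ to a convex set, so each conditional law is the sign law of a log-concave vector. Lemma 18 therefore gives the rejection property, and the preceding bound gives the acceptance property.

It remains to check the running time. Each ten-view marginal of $\Pi_0$ has support of size $O(|\mathcal N|^{40})$, so polynomially many samples suffice for the estimates. Each conditional law of $G'$ is a Gaussian density, flat in at most two coordinates, restricted to a bounded rational polytope. Prefixes of probability zero are detected by linear programming and skipped. The remaining laws can be sampled to any inverse-polynomial total variation error in polynomial time (Lovász & Vempala, 2006). ∎

### F.3. Maximum Likelihood

Take $J=d_0^{\lceil2/\gamma\rceil}$, so that $d^{1-\gamma}=o(J)$. Draw $n=d^6$ observations from $\Pi$, identifying signs with extreme levels. Run the supposed algorithm for (a), round its output to $V$, and apply Lemma 19. Instances without a solution are rejected.

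If a solution exists, Lemmas 16 and 17 give

$$\sup_\theta L(\theta)\ge\sum_t\log\Pi(y_t)-nJ\rho^{c_3}.$$

Put $\bar\Pi_V=\Pi_V+4^{-d}$. By (17), $P_{\hat\theta}(y_t)\le\bar\Pi_V(y_t)$. When the algorithm succeeds, the sample mean of $\log(\Pi/\bar\Pi_V)$ is therefore at most $J\rho^{c_3}+d^{1-\gamma}=o(J)$.

Each $\log\bar\Pi_V$ has range $O(d)$, and $\log\Pi$ has variance $O(d^2)$. Hoeffding's inequality, a union bound over the $e^{O(d^3)}$ matrices, and Chebyshev's inequality show that, with probability $1-o(1)$, all these sample means are within $2$ of their expectations. Hence

$$\mathsf E_\Pi\log(\Pi/\bar\Pi_V)\le o(J).$$

The negative part of the logarithm has mean at most $\sum_s\bar\Pi_V(s)\le2$. By Markov's inequality, $\Pi\le\frac12e^{c_4J}\bar\Pi_V$ with $\Pi$-probability $1-o(1)$. Among these points, those with $\Pi_V<4^{-d}$ have total $\Pi$-mass at most $e^{c_4J}2^{-d}=o(1)$. Thus (18) holds and the test accepts.

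### F.4. Robust Fitting

Take $J=\lceil\rho^{-c_3/2}\rceil$. Run the supposed algorithm for (b) on samples from $\Pi$, within its time bound, and test its rounded output. Instances without a solution are again rejected.

If a solution exists, Lemmas 16 and 17 give

$$\inf_\theta\mathrm{TV}(\Pi,P_\theta)\le J\rho^{c_3}\le d^{-c}$$

for an absolute constant $c>0$. When the algorithm succeeds, (17) gives $\sum_s\min\{\Pi(s),\Pi_V(s)\}\ge0.009$. Points with $\Pi>250\,\Pi_V$ contribute at most $0.004$ to this sum. So (18) holds and the test accepts.

Either algorithm would therefore place an NP-complete problem in $\mathsf{BPP}$. By self-reducibility, this implies $\mathsf{NP}=\mathsf{RP}$. ∎
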